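# Variable Selection from Adaptively Collected Data: Reverse Replay Attains the I.I.D. Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Variable selection asks for the support of a $k$-sparse regression vector in $\mathbb R^d$ whose nonzero entries have magnitude at least $\beta$. With noise level $\sigma$ and a well-conditioned i.i.d. design, $O((k+\sigma^2/\beta^2)\log d)$ samples suffice. In bandits, feedback systems and time series, however, the covariates react to past noise, and the known general guarantees need the *product* $k\cdot(\sigma^2/\beta^2)\log d$. We show that the sum suffices for such data as well. Our algorithm, ReSel, combines hard thresholding with stochastic gradient passes that run backwards in time. It takes nearly linear time, needs no incoherence or stationarity, and does not know the data collection policy. We also show that no function of the Gram matrix of the covariates and responses can do this. Such methods, which include best subset selection and penalized least squares, still fail with order $k\sigma^2/\beta^2$ samples. As an application, the graph of a stable vector autoregression can be recovered from a trajectory of optimal length $\Theta(\beta^{-2}\log d)$, whatever its degree.

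## 1 Introduction

Deciding which covariates influence a response is a basic task in statistical learning. Its sample complexity is well understood when the design is independent of the noise. About $k\log d$ samples make the design well conditioned on sparse vectors, and about $(\sigma^2/\beta^2)\log d$ samples separate the weakest coefficient from the noise. These two costs add, both for exhaustive search (Wainwright, 2009) and for efficient algorithms (Zhang, 2013; Ndaoud & Tsybakov, 2020; Chen et al., 2026).

Many data sets are collected differently. A recommender chooses its next action from earlier rewards, and the state of a dynamical system is built from earlier disturbances. Euclidean error bounds of order $\sigma\sqrt{k\log d/n}$ survive this feedback, and thresholding them recovers the support from $k(\sigma^2/\beta^2)\log d$ samples. The sharper i.i.d. analyses do not survive. They use the fact that least squares on the true support has error about $\sigma/\sqrt n$ in each coordinate. Under feedback, a single coordinate can carry an error $\sqrt k$ times larger (Lin et al., 2023; Khamaru et al., 2025). To our knowledge, it has been open whether the extra factor of $k$ is necessary for variable selection.

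In this paper, we show that it is unnecessary. We assume only that the covariates keep exciting every direction and that their sparse eigenvalues are bounded above. Our algorithm, ReSel, recovers the support from $O((k+\sigma^2/\beta^2)\log d)$ samples. It fits the currently selected coordinates by replaying the data in reverse order. The weight given to each noise variable then depends only on covariates that precede it, so the errors of the fit are martingales whose size does not grow with $k$.

We also explain why the standard methods fall short. They see the data only through $X^\top X$, $X^\top y$ and $y^\top y$. We construct two adaptive experiments with different supports under which these statistics are nearly indistinguishable up to $n\asymp k\sigma^2/\beta^2$. Table 1 compares the guarantees.

**Organization.** Section 2 states the model and Section 3 the algorithm. Section 4 gives the results and Section 5 outlines the analysis. Complete proofs are in the appendix.

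| Paper | Method | Data | Samples |
|---|---|---|---|
| Wainwright (2009) | best subset | i.i.d. | $(k+\beta^{-2})\log d$ |
| Zhang (2013); Ndaoud & Tsybakov (2020); Chen et al. (2026) | efficient multi-stage methods | design independent of noise | $(k+\beta^{-2})\log d$ |
| Bento et al. (2010); Fattahi et al. (2019) | Lasso | linear dynamics with incoherence | $\mathrm{poly}(k)\,\beta^{-2}\log d$ |
| Basu & Michailidis (2015) | thresholded Lasso | time series | $k\beta^{-2}\log d$ |
| This work, Theorem 1 | ReSel | adaptive, unknown policy | $(k+\beta^{-2})\log d$ |
| This work, Theorem 3 | any function of the Gram matrix | adaptive, unknown policy | $\Omega(k\beta^{-2})$ |

*Table 1: Sample sizes for exact support recovery, with $\sigma=1$, small $\beta$, and conditioning parameters treated as constants. Estimation bounds are converted by thresholding.*

### 1.1 Related Works

**Variable selection.** Necessary conditions for i.i.d. designs appear in Wainwright (2009) and Wang et al. (2010). Gao & Aragam (2025) study optimality under correlated covariates. Chen et al. (2026) give a nearly linear time algorithm when the signal and noise are oblivious to the design. They also show that their $\ell_\infty$ guarantee needs about $k^2$ samples in a worst-case model without this obliviousness. In our model the design depends on the noise, but only causally.

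We use two known devices from this literature. Reducing the number of wrongly selected coordinates geometrically is the scheme of Zhang (2013). Our inner loop is iterative hard thresholding (Blumensath & Davies, 2009), with the enlarged sparsity level of Jain et al. (2014).

**Sparse regression with feedback.** Lasso-based support recovery has been studied for dynamical systems (Bento et al., 2010; Basu & Michailidis, 2015; Fattahi et al., 2019) and for bandits (Ariu et al., 2022). The closest earlier work is the online debiasing of Deshpande et al. (2023), which gives coordinatewise inference for time series and batched experiments. Its bounds leave a remainder of order at least $k\log d/n$, so thresholding them needs $n\gtrsim (k/\beta+\beta^{-2})\log d$. The bias of least squares under feedback is analyzed by Lin et al. (2023), Mikusheva & Sølvsten (2023) and Khamaru et al. (2025). Our lower bound exploits the same mechanism.

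**Reverse replay.** Deshpande et al. (2018) observed that implicit SGD run backwards produces predictable weights. Jain et al. (2021) used reverse replay for streaming system identification. Agarwal et al. (2021, Theorem 4) proved a dimension-free concentration bound for reverse SGD in a fixed direction. Their telescoping inequality is the case $h=0$ of our Lemma 3, whose general form is the classical energy relation for the LMS filter (Hassibi et al., 1996). These results treat a fixed, correctly specified set of features. We must also control the coordinates left out of the fit, for a selected set that is incorrect and data dependent.

## 2 Problem Setting

**Adaptive sparse regression.** We observe pairs $(x_t,y_t)\in\mathbb R^d\times\mathbb R$, $t=1,\dots,n$, adapted to a filtration $(\mathcal F_t)_{t\ge0}$, with
$$y_t=\langle x_t,\theta^*\rangle+\epsilon_t .$$
The law of $x_t$ given $\mathcal F_{t-1}$ is unknown. It may change with time and may depend on $\theta^*$, as it does in an autoregression. The support $S^*$ of $\theta^*$ has at most $k$ elements, and $|\theta^*_l|\ge\beta$ for $l\in S^*$. We take $1\le k\le d$, $d\ge2$ and a confidence level $\delta\in(0,1/2)$.

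**Notation.** The matrix $X$ has rows $x_t^\top$. For a set $S$, the vector $u_S$ agrees with $u$ on $S$ and vanishes elsewhere. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|u\|_{(j)}=\max_{|J|\le j}\|u_J\|$. The constants $c,C,C_1,\dots$ are universal.

### 2.1 Assumptions

**Assumption 1 (Noise).** For some $\sigma>0$ and all real $u$, $\mathbb E[e^{u\epsilon_t}\mid\mathcal F_{t-1},x_t]\le e^{u^2\sigma^2/2}$.

**Assumption 2 (Excitation).** There are $p\in(0,1]$ and an integer $\tau\ge1$ such that, for $0\le t\le n-\tau$ and every $\mathcal F_t$-measurable vector $v$,
$$\frac1\tau\sum_{l=1}^{\tau}\mathbb P\big(|\langle x_{t+l},v\rangle|\ge\|v\|\;\big|\;\mathcal F_t\big)\ge p .$$

This is the block martingale small-ball condition of Simchowitz et al. (2018), with the scale normalized to one.

We state the upper bound on the covariates as an event. Fix $\Lambda$ such that $\kappa=\Lambda/p$ is a positive integer, and put $K=512\kappa$ and $\bar k=512K^6k$.

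**Definition 1.** $\mathcal E$ is the event that $\sum_{t\in I}\langle x_t,a\rangle^2\le\Lambda|I|\|a\|^2$ for every interval $I\subseteq[n]$ and every $a$ with at most $\bar k|I|/n$ nonzero entries.

**Lemma 1.** Suppose $\mathbb E e^{\langle f,Xa\rangle}\le e^{H^2\|f\|^2/2}$ for all $f\in\mathbb R^n$ and all unit vectors $a$. If $\Lambda\ge24H^2$ and $n\ge C\bar k\log(d\bar k/\delta)$, then $\mathbb P(\mathcal E)\ge1-\delta$.

For example, let an arbitrary bandit algorithm choose $x_t$ from a fixed number of fresh standard Gaussian contexts. Then $|\langle x_t,v\rangle|$ lies between the smallest and the largest of the corresponding values for these contexts. Hence $p$ and $\Lambda$ depend only on the number of arms.

## 3 Our Algorithm

ReSel works in stages. Stage $i$ starts from a set $S$ that should contain at most $j_i=\lfloor k/2^i\rfloor$ mistakes, and keeps $S$ fixed. Its basic operation is one backward pass of SGD on the coordinates in $S$. The first half of the pass lets the iterate forget its starting point. The second half collects an averaged iterate on $S$ and an averaged descent direction off $S$.

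> **Algorithm 1: $\mathrm{Pass}_i(S,r)$**, with $N=N_i$, $B=B_i$, $\eta=\eta_i$, $m=NB$
>
> 1. Let $u_t=(x_t)_S$, $\chi_t=\mathbb 1\{\eta\tau\|u_t\|^2\le1\}$ and $w_{2m}=0$.
> 2. For $t=2m,\dots,1$, set $e_t=\chi_t\,(r_t-\langle u_t,w_t\rangle)$ and $w_{t-1}=w_t+\eta e_tu_t$.
> 3. Return $g=\frac1m\sum_{t=1}^m e_t\,(x_t)_{S^c}$ and $\bar w=\frac1N\sum_{l=0}^{N-1}w_{lB}$.

Let $\mathrm{Top}_s$ keep the $s$ coordinates in $S^c$ of largest magnitude, or all of them if there are fewer than $s$.

> **Algorithm 2: ReSel**
>
> 1. Set $S=\emptyset$ and $\theta^0=0$.
> 2. For $i=0,\dots,\lfloor\log_2k\rfloor$:
>    - Set $a=0$. Repeat $L$ times: take $g$ from $\mathrm{Pass}_i(S,\,y-X(\theta^0_S+a))$ and set $a\leftarrow\mathrm{Top}_{s_i}(a+\gamma g)$.
>    - Take $\bar w$ from $\mathrm{Pass}_i(S,\,y-X(\theta^0_S+a))$ and set $\hat\theta=\theta^0_S+\bar w+a$.
>    - If $i=0$, store the pilot estimate $\theta^0\leftarrow\hat\theta$.
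>    - Set $S\leftarrow\{l:|\hat\theta_l|>\beta/2\}$.
> 3. Return $\hat S=S$ and $\hat\theta$.

All passes reuse the same data.

We also analyze an exhaustive variant, **ReSel-T**. It computes $\theta^0$ by stage 0 and then holds a tournament among all sets of size at most $k$. To compare $S\ne S'$, let $U=S\cup S'$ and take the largest $i$ with $j_i\ge\max(|S\setminus S'|,|S'\setminus S|)$. Compute $\theta^0_U+\bar w$ from $\mathrm{Pass}_i(U,y-X\theta^0_U)$ and threshold it at $\beta/2$. The set $S$ beats $S'$ if the result agrees with $S$ on more than half of $S\triangle S'$. The output is the set that beats all others, if there is one.

## 4 Main Results

Define
$$\ell=\log(8Kd/\delta),\qquad \lambda=\sigma\sqrt{\ell/(pn)} .$$

| $s_i$ | $N_i$ | $B_i$ | $\eta_i$ | $\gamma$ | $L$ |
|---|---|---|---|---|---|
| $32K^4j_i$ | $K^2+i$ | $\tau\lfloor n/(2\tau N_i)\rfloor$ | $64/(pB_i)$ | $1/(4\Lambda K)$ | $\ge4K^2\log(2+\lVert\theta^*\rVert/\lambda)$ |

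*Table 2: Parameter choices. The numerical constants are not optimized.*

**Theorem 1 (Efficient selection).** Suppose Assumptions 1 and 2 hold and
$$n\ge\frac{C_1\kappa^6}{p}\Big(\tau k+\frac{\sigma^2}{\beta^2}\Big)\ell .$$
Then, with probability at least $\mathbb P(\mathcal E)-\delta$, ReSel returns
$$\hat S=S^*\qquad\text{and}\qquad\|\hat\theta-\theta^*\|_\infty\le C_2\kappa^3\lambda<\beta/2 .$$
It uses $O(ndL\log(2k))$ arithmetic operations.

**Theorem 2 (Optimal dependence on the signal).**

1. Suppose Assumptions 1 and 2 hold and $n\ge C_1p^{-1}(\kappa^6\tau k+\sigma^2/\beta^2)\ell$. Then ReSel-T returns $S^*$ with probability at least $\mathbb P(\mathcal E)-\delta$.
2. Let $p\le1/4$ and $d-k\ge15$. There is an i.i.d. model satisfying Assumptions 1 and 2 with $\tau=1$, and the moment hypothesis of Lemma 1 with $H=1$, in which every selector has worst-case error probability at least $1/2$ whenever $n\le\sigma^2\log(d-k+1)/(8p\beta^2)$.

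**Remarks.**

1. Fix $p,\Lambda,\tau$ and let $k\le d/2$. Theorem 1 is then optimal up to a constant whenever $k\beta^2\le\sigma^2$.
2. For stronger signals, Gaussian designs need order $k\log(d/k)/\log(1+k\beta^2/\sigma^2)$ samples (Wang et al., 2010). For $k\le\sqrt d$, Theorem 1 therefore loses at most the logarithm in this denominator, as do the i.i.d. guarantees in Table 1.
3. The excitation time $\tau$ does not multiply the term $\sigma^2/\beta^2$.

Call a possibly randomized procedure a *Gram selector* if it depends on the data only through $(X^\top X,X^\top y,y^\top y)$. Examples are best subset selection, the Lasso and its thresholded and adaptive versions, SCAD, MCP, forward-backward selection and Bayesian selection with a Gaussian likelihood. Their tuning parameters may be fixed or chosen by a criterion such as BIC.

**Theorem 3 (Gram selectors need the product).** There are universal constants $p,\Lambda,c,C$ with the following property. Let $C\le k<d$, and let $n$ be even with
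$$Ck\log d\le n\le c\,k\sigma^2/\beta^2 .$$
Every Gram selector errs with probability at least $1/3$ on some instance that has $N(0,\sigma^2)$ noise and $|S^*|=k$, satisfies Assumption 2 with $\tau=1$, and has $\mathbb P(\mathcal E)\ge0.99$.

For example, take $\beta^2=\sigma^2/k$ and $d=k^2$. ReSel succeeds with $O(k\log k)$ samples, while every Gram selector still fails with order $k^2$.

**Corollary 1 (Vector autoregression).** Let $x_0=0$ and $x_{t+1}=Ax_t+\omega_t$, with i.i.d. $\omega_t\sim N(0,\Sigma)$ and unknown $\Sigma$ satisfying $I\preceq\Sigma\preceq\sigma^2I$. Suppose $\sum_{t\ge0}\|A^t\|\le H$, where $H\ge2$, and every nonzero entry of $A$ has magnitude at least $\beta\in(0,1]$. Then ReSel, applied to each row, recovers the signed support of $A$ with probability at least $1-\delta$ from
$$n=O_{\sigma,H}\big(\beta^{-2}\log(d/\delta)\big)$$
steps. For $d\ge17$, every method with worst-case error probability below $1/2$ needs $\Omega(\beta^{-2}\log d)$ steps.

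## 5 Overview of the Analysis

It is enough to show that a stage starting with at most $j$ mistakes ends with $\|\hat\theta-\theta^*\|_{(j)}\lesssim\kappa^3\lambda\sqrt j$. Thresholding then leaves at most $j/2$ mistakes. The difficulty is that the stage fits about $k$ coefficients, while this bound may depend only on $j$. We proceed in four steps.

(1) Every linear functional of the output of a backward pass equals $\sum_tz_tr_t$, where the weights $z_t$ are generated *forwards* in time. The noise therefore enters through a martingale (Lemma 2).

(2) An energy inequality and Assumption 2 bound these weights independently of $k$. They also show that the pass shrinks the pilot error on $S$ by a factor of order $2^{-N_i}$. Off $S$, the pass acts as a non-symmetric operator that is strongly monotone on sparse vectors (Lemmas 3–5).

(3) At most $(d+1)^j$ sets have $j$ or fewer mistakes. A union bound over them justifies reusing the data (Lemma 6).

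(4) Strong monotonicity makes hard thresholding converge off $S$. The averaged iterate then gives the required accuracy on $S$.

The choice of $N_i$ balances steps (2) and (3). A later stage must forget more of the pilot error, so it needs more and shorter windows of excitation. Its union bound is also smaller, so shorter windows suffice. This is why no extra factor of $\log k$ appears.

## 6 Discussion

Under persistent excitation, feedback does not increase the sample size $O((k+\sigma^2/\beta^2)\log d)$ that suffices for variable selection, although it can cost Gram selectors a factor of order $k/\log d$. Several questions remain. We do not know the best dependence on $\kappa$, and ReSel needs bounds on $k,p,\Lambda,\tau$ as inputs. Theorem 3 does not cover every procedure that ignores the order of the samples, and it would be interesting to know whether all such procedures fail. Generalized linear models also need a new argument, because the weights of a nonlinear backward pass depend on later noise.

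## A Definitions and Notations

In Appendices A–E and in the first part of Appendix F, we assume
$$pn\ge16\tau\bar k\ell .\tag{1}$$
This follows from the hypothesis of Theorem 1, or of Theorem 2(1), when $C_1$ is large.

Fix a stage $i$ and drop the index from $j,s,N,B,\eta$. We have $Ns\le N_0s_0=\bar k/16$ and $N\le N_0\ell$. By (1), $n\ge2\tau N$, and so $B\ge n/(4N)$. It follows that
$$n/4\le m\le n/2,\qquad pB\ge64\tau s\ell,\qquad pB\ge512\kappa\tau k,\qquad \bar kB/n\ge3s .\tag{2}$$

Within the stage, $X,y,\epsilon$ refer to the first $2m$ samples. Split these into $2N$ consecutive *buffers* of length $B$, and split each buffer into *blocks* of length $\tau$. On $\mathcal E$, every buffer $I$ and every $3s$-sparse $a$ satisfy
$$\sum_{t\in I}\langle x_t,a\rangle^2\le\Lambda B\|a\|^2 .\tag{3}$$

A set $S$ is *admissible* if $|S\triangle S^*|\le j$. Such a set has $|S|\le2k$. An *outer direction* is a unit vector supported on at most $3s$ coordinates of $S^c$. An *inner direction* is a unit vector supported on at most $j$ coordinates of $S$.

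**Forward weights.** Given $S$ and $v\in\mathbb R^d$, put
$$h_t=\langle x_t,v_{S^c}\rangle\,\mathbb 1\{t\le m\},\qquad f_t=\frac{v_S}{N}\,\mathbb 1\big\{t\in\{1,B+1,\dots,(N-1)B+1\}\big\}.$$
Starting from $q_0=0$, define for $t=1,\dots,2m$
$$q_t^+=q_{t-1}+f_t,\qquad z_t=\chi_t\big(h_t+\eta\langle u_t,q_t^+\rangle\big),\qquad q_t=q_t^+-z_tu_t .\tag{4}$$
These quantities are linear in $v$, and $q_t$ is supported on $S$. For fixed $S$ and $v$, both $z_t$ and $q_t$ are functions of $x_1,\dots,x_t$.

## B Bias Variance Decomposition

**Lemma 2.** Let $r=X\Delta+Xb+\epsilon$, where $b$ is supported on $S$. The output of $\mathrm{Pass}(S,r)$ satisfies
$$m\langle v,g\rangle+\langle v,\bar w-b\rangle=\langle z,X\Delta\rangle-\langle q_{2m},b\rangle+\langle z,\epsilon\rangle .$$

*Proof.* Substituting the update for $w_{t-1}$ and using (4) gives
$$h_te_t+\langle f_t,w_{t-1}\rangle+\langle q_{t-1},w_{t-1}\rangle=\langle q_t^+,w_t\rangle+z_t\big(r_t-\langle u_t,w_t\rangle\big)=\langle q_t,w_t\rangle+z_tr_t .$$
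Sum over $t$. Since $q_0=0$ and $w_{2m}=0$, we get $m\langle v,g\rangle+\langle v,\bar w\rangle=\langle z,r\rangle$. Summing (4) gives $\sum_tz_tu_t=v_S-q_{2m}$. Hence $\langle z,Xb\rangle=\langle v,b\rangle-\langle q_{2m},b\rangle$, which proves the claim. ∎

The identity is pathwise, so $\Delta$ and $b$ may depend on the data. We call $\langle q_{2m},b\rangle$ the bias term and $\langle z,\epsilon\rangle$ the variance term.

**Lemma 3 (Energy).** For every $t$,
$$z_t^2+\eta\|q_t\|^2\le\eta\|q_t^+\|^2+2z_th_t .$$

*Proof.* If $\chi_t=0$, the two sides are equal. Otherwise $\eta\langle u_t,q_t^+\rangle=z_t-h_t$, so
$$\eta\|q_t\|^2=\eta\|q_t^+\|^2-2z_t(z_t-h_t)+\eta\|u_t\|^2z_t^2 .$$
Now use $\eta\|u_t\|^2\le1$. ∎

For an outer direction, $f_t=0$. Summing Lemma 3 gives $\|z\|^2\le2\langle z,h\rangle$. Therefore, on $\mathcal E$,
$$\|z\|\le2\|h\|\le2\sqrt{\Lambda m}.\tag{5}$$

## C Bounding the Bias Term

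For a block $D=\{t_0+1,\dots,t_0+\tau\}$, define
$$c_D=v_{S^c}\,\mathbb 1\{t_0<m\}+\eta\,q^+_{t_0+1}.$$
The two summands have disjoint supports. Call $t\in D$ a *hit* if $|\langle x_t,c_D\rangle|\ge\|c_D\|$. Call the pair $(S,v)$ *excited* if every buffer contains at least $pB/2$ hits.

**Lemma 4 (Contraction).** Suppose $\mathcal E$ holds, $S$ is admissible and $(S,v)$ is excited. Then every buffer $I=\{t_1+1,\dots,t_1+B\}$ satisfies
$$\eta\|q_{t_1+B}\|^2\le\tfrac14\,\eta\|q^+_{t_1+1}\|^2+2\|h_I\|^2 .$$
If $t_1<m$, then also $\|z_I\|^2\ge pB\|v_{S^c}\|^2/16$.

*Proof.* Apply (3) to the coordinate vectors in $S$. The number of $t\in I$ with $\chi_t=0$ is at most
$$\eta\tau\sum_{t\in I}\|u_t\|^2\le2k\eta\tau\Lambda B=128\kappa\tau k\le pB/4,$$
where the last step uses (2). Let $G_D$ count the hits in $D$ that have $\chi_t=1$. Then $\sum_{D\subseteq I}G_D\ge pB/4$.

Within a block $D=\{t_0+1,\dots,t_0+\tau\}$, the vector $f_t$ can be nonzero only at the first index. Hence, for $t\in D$,
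$$\chi_t\langle x_t,c_D\rangle=z_t+\chi_t\,\eta\sum_{t_0<t'<t}z_{t'}\langle u_t,u_{t'}\rangle .$$
If $\chi_t=1$ and $z_{t'}\ne0$, then $\eta|\langle u_t,u_{t'}\rangle|\le1/\tau$. The last term thus has magnitude at most $\|z_D\|/\sqrt\tau$. Taking Euclidean norms over $D$ gives
$$G_D\|c_D\|^2\le4\|z_D\|^2 .\tag{6}$$
If $t_1<m$, then $\|c_D\|\ge\|v_{S^c}\|$, and summing (6) proves the second claim.

For the first claim, use $2z_th_t\le z_t^2/2+2h_t^2$ in Lemma 3 and sum over $D$. By (6) and $\|c_D\|\ge\eta\|q^+_{t_0+1}\|$,
$$\eta\|q_{t_0+\tau}\|^2\le\eta\|q^+_{t_0+1}\|^2-\tfrac12\|z_D\|^2+2\|h_D\|^2\le e^{-\eta G_D/8}\,\eta\|q^+_{t_0+1}\|^2+2\|h_D\|^2 .$$
Compose these inequalities over the blocks of $I$. The total contraction factor is at most $e^{-\eta pB/32}=e^{-2}<1/4$. ∎

**Lemma 5.** Under the hypotheses of Lemma 4:

1. If $v$ is an outer direction, then $\|q_{2m}\|\le2^{-N-1}m\sqrt{\Lambda p}$ and $\langle z,Xv\rangle\ge pm/64$.
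2. If $v$ is an inner direction, then $\|q_{2m}\|\le2^{-N}$ and $\|z\|\le16/\sqrt{pm}$.

*Proof.* (1) By (3), $\|h_I\|^2\le\Lambda B$ for every buffer. Lemma 4 over the first $N$ buffers gives $\eta\|q_m\|^2\le3\Lambda B$. Over the last $N$ buffers $h=0$, so
$$\|q_{2m}\|\le2^{-N}\|q_m\|\le2^{-N}B\sqrt{3\Lambda p/64}\le2^{-N-1}m\sqrt{\Lambda p}.$$

Lemma 3 and the second claim of Lemma 4 give
$$\sum_{t\le m}z_t\langle x_t,v\rangle=\langle z,h\rangle\ge\tfrac12\sum_{t\le m}z_t^2\ge pm/32 .$$
Lemma 3 also gives $\sum_{t>m}z_t^2\le\eta\|q_m\|^2\le3\Lambda B$. By Cauchy–Schwarz and (3),
$$\Big|\sum_{t>m}z_t\langle x_t,v\rangle\Big|\le\sqrt{3\Lambda B}\sqrt{\Lambda m}=\sqrt3\,\Lambda m/\sqrt N\le pm/64,$$
because $N\ge K^2$. Subtracting proves the lower bound.

(2) Here $h=0$. Each buffer at least halves $\|q\|$, and each of the first $N$ buffers begins by adding a vector of norm $1/N$. By induction, $\|q^+_{lB+1}\|\le2/N$ for $0\le l<N$, and $\|q_m\|\le1/N$. Thus $\|q_{2m}\|\le2^{-N}$.

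By Lemma 3, the sum of $z_t^2$ over each of the first $N-1$ buffers is at most $4\eta/N^2$. The same bound holds for all the remaining buffers together. Hence $\|z\|^2\le4\eta/N=256/(pm)$. ∎

## D Bounding the Variance Term

The next lemma bounds the variance term and makes all the estimates uniform over sets and directions.

**Lemma 6.** There is an event $\mathcal G\subseteq\mathcal E$ with $\mathbb P(\mathcal E\setminus\mathcal G)\le\delta$ on which the following hold for every stage and every admissible $S$.

1. Every outer direction satisfies
$$\langle z,Xv\rangle\ge\frac{pm}{128},\qquad\|q_{2m}\|\le2^{-N}m\sqrt{\Lambda p},\qquad|\langle z,\epsilon\rangle|\le32\,m\sqrt{\Lambda ps}\,\lambda .$$
2. Every inner direction satisfies
$$\|z\|\le\frac{32}{\sqrt{pm}},\qquad\|q_{2m}\|\le2^{1-N},\qquad|\langle z,\epsilon\rangle|\le256\,\lambda\sqrt j .$$

*Proof.* **A fixed pair.** Let $(S,v)$ be deterministic. The vector $c_D$ is measurable before the block $D$ begins. By Assumption 2, the fraction $Y_D\in[0,1]$ of hits in $D$ has conditional mean at least $p$. By convexity, the conditional mean of $e^{-Y_D}$ is at most $e^{-(1-1/e)p}$. Markov's inequality in each buffer, together with (2), gives
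$$\mathbb P\big((S,v)\text{ is not excited}\big)\le2Ne^{-pB/(8\tau)}\le2Ne^{-8s\ell}.\tag{7}$$

Since $z_t$ is a function of $x_1,\dots,x_t$, Assumption 1 gives $\mathbb E\exp(u\langle z,\epsilon\rangle-u^2\sigma^2\|z\|^2/2)\le1$ for all real $u$. Therefore, for deterministic $R,x>0$,
$$\mathbb P\big(|\langle z,\epsilon\rangle|>\sigma R\sqrt{2x},\ \|z\|\le R\big)\le2e^{-x}.\tag{8}$$
For outer directions we take $R=2\sqrt{\Lambda m}$ and $x=8s\ell$. For inner directions we take $R=16/\sqrt{pm}$ and $x=8j\ell$. As $\sigma\sqrt\ell\le2\lambda\sqrt{pm}$, the thresholds in (8) are at most $16m\sqrt{\Lambda ps}\,\lambda$ and $128\lambda\sqrt j$, respectively.

**Union bound.** For every admissible $S$ and every possible support $J$ of a direction, fix a $1/(2K)$-net of the unit sphere of $\mathbb R^J$ with at most $(1+4K)^{|J|}$ points. There are at most $(d+1)^j$ admissible sets, and $(d+1)(1+4K)\le e^\ell$. This yields at most $e^{4s\ell}$ outer pairs and $e^{4j\ell}$ inner pairs.

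The events in (7) and (8), over all these pairs, have total probability at most $(4N+4)e^{-4\ell}$. There are at most $d$ stages and $N\le K^2+d$, so the total over stages is at most $\delta$. Let $\mathcal G$ be $\mathcal E$ with these events removed.

On $\mathcal G$, every net point satisfies Lemma 5. It also satisfies its noise bound, because (5) and Lemma 5(2) supply the condition $\|z\|\le R$.

**Extension from the nets.** A linear map bounded by $R$ on such a net is bounded by $2R$ on the sphere. This proves every claim except the first.

For the first claim, (3) and (5) show that the bilinear form $(v,a)\mapsto\langle z(v),Xa\rangle/m$ has norm at most $4\Lambda$ on $\mathbb R^J$. Its quadratic form changes by at most $4\Lambda/K=p/128$ between a unit vector and the nearest net point. At net points it is at least $p/64$. ∎

## E Proof of Theorem 1

We work on $\mathcal G$, and the rest of the argument is deterministic. Consider a stage whose set $S$ is admissible. Put
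$$a^*=\theta^*_{S^c},\qquad b=(\theta^*-\theta^0)_S .$$
Then $a^*$ is $j$-sparse, and the input to each pass is $r=X(a^*-a)+Xb+\epsilon$. Assume for now that
$$2^{-N}\|b\|\le\lambda\sqrt j .\tag{9}$$

**Step 1: coordinates outside $S$.** Define a matrix $M$ on $\mathbb R^{S^c}$ by $\langle v,Ma\rangle=\langle z(v),Xa\rangle/m$. By Lemmas 2 and 6,
$$g=M(a^*-a)+\xi,\qquad\|\xi\|_{(3s)}\le33\sqrt{\Lambda ps}\,\lambda .$$
For $J\subseteq S^c$ with $|J|\le3s$, the submatrix $M_{JJ}$ has norm at most $4\Lambda$. Its quadratic form is at least $p/128=4\Lambda/K$ on unit vectors. Since $\gamma=1/(4\Lambda K)$,
$$\|I-\gamma M_{JJ}\|^2\le1-2K^{-2}+K^{-2},\qquad\text{so}\qquad\|I-\gamma M_{JJ}\|\le1-\frac1{2K^2}.$$

Let $\tilde a=a+\gamma g$ and $a'=\mathrm{Top}_s(\tilde a)$. Let $T$ be the set of retained coordinates, $T^*$ the support of $a^*$, and $J=T\cup T^*\cup\operatorname{supp}(a)$. Then $|J|\le3s$ and
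$$a'-a^*=(\tilde a-a^*)_{T\cup T^*}-\tilde a_{T^*\setminus T}.$$
If $T^*\setminus T$ is nonempty, then $T\setminus T^*$ has at least $s-j$ elements. Each entry of $\tilde a$ there dominates in magnitude each entry on $T^*\setminus T$. Hence
$$\|\tilde a_{T^*\setminus T}\|\le\sqrt{\frac j{s-j}}\,\|\tilde a_{T\setminus T^*}\|\le\frac{1}{4K^2}\|(\tilde a-a^*)_J\| .$$
Also $(\tilde a-a^*)_J=(I-\gamma M_{JJ})(a-a^*)+\gamma\xi_J$. Combining these facts,
$$\|a'-a^*\|\le\Big(1-\frac1{4K^2}\Big)\|a-a^*\|+2\gamma\|\xi\|_{(3s)} .$$
Since $8K^2\gamma=1024/p$, after $L$ iterations we have
$$\|a-a^*\|\le\lambda+\frac{1024}{p}\|\xi\|_{(3s)}\le2^{16}\sqrt{\kappa s}\,\lambda .\tag{10}$$

**Step 2: coordinates inside $S$.** On $S$, the error $\hat\theta-\theta^*$ equals $\bar w-b$. Apply Lemmas 2 and 6 to inner directions. By (3), $\|X(a^*-a)\|\le\sqrt{2\Lambda m}\,\|a-a^*\|$, and therefore
$$\|\bar w-b\|_{(j)}\le46\sqrt\kappa\,\|a-a^*\|+258\,\lambda\sqrt j .\tag{11}$$
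As $s=32K^4j$, inequalities (10) and (11) give a universal constant $C_2$ with
$$\|\hat\theta-\theta^*\|_{(j)}\le C_2\kappa^3\lambda\sqrt j .\tag{12}$$

**Step 3: verifying (9).** In stage 0, the set $S=\emptyset$ is admissible and $b=0$. Thus (10) applies, and the pilot satisfies $\|\theta^0-\theta^*\|\le2^{16}\sqrt{\kappa s_0}\,\lambda$. In any later stage $k\le2^{i+1}j_i$. So, for every set $S$,
$$2^{-N_i}\|b\|\le2^{19-K^2}K^2\sqrt\kappa\;2^{-i/2}\lambda\sqrt{j_i}\le\lambda\sqrt{j_i},$$
because $K=512\kappa\ge512$.

**Step 4: halving the mistakes.** For $C_1$ large, the sample size condition gives $\beta\ge3C_2\kappa^3\lambda$. A coordinate misclassified by the threshold has error at least $\beta/2$. If there were $\lfloor j/2\rfloor+1\le j$ such coordinates, then
$$\|\hat\theta-\theta^*\|_{(j)}^2>\beta^2j/8,$$
contradicting (12). The next set therefore has at most $\lfloor j_i/2\rfloor=j_{i+1}$ mistakes.

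By induction, every stage starts from an admissible set. The last stage has $j=1$. It ends with no mistakes, and for it (12) is the claimed $\ell_\infty$ bound.

Finally, there are $\lfloor\log_2k\rfloor+1$ stages with $L+1$ passes each. A pass, including the computation of its input and the thresholding, costs $O(nd)$ operations. ∎

## F Proof of Theorem 2

**Upper bound.** Work on $\mathcal G$. Steps 1–3 above used only (1), so (9) holds for every set. For $C_1$ large we have $\beta>1032\lambda$.

Compare $S^*$ with another candidate $S'$, and let $j'=\max(|S^*\setminus S'|,|S'\setminus S^*|)$. The chosen stage satisfies $j'\le j_i\le2j'$. The set $U=S^*\cup S'$ is admissible for that stage, and $a=a^*=0$. By (11), the estimate has error at most $258\lambda\sqrt{2j'}$ in the norm $\|\cdot\|_{(j_i)}$.

If $\lceil j'/2\rceil$ coordinates were misclassified, this error would be at least $(\beta/2)\sqrt{j'/2}$, which is larger. So fewer than $j'/2\le|S^*\triangle S'|/2$ coordinates are misclassified, and $S^*$ beats $S'$. At most one set can beat all others.

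**Lower bound.** This is the standard Fano argument. Let $x_t$ be a standard Gaussian vector with probability $4p$ and zero otherwise, and let the noise be $N(0,\sigma^2)$. The stated hypotheses hold, using $\mathbb P(|N(0,1)|\ge1)>1/4$.

Consider the $d-k+1$ parameters that equal $\beta$ on $\{1,\dots,k-1\}\cup\{l\}$, for $l\ge k$, and vanish elsewhere. Each data law has KL divergence $2np\beta^2/\sigma^2$ from the law with coordinate $l$ removed. By Fano's inequality, the error probability is at least
$$1-\frac{2np\beta^2/\sigma^2+\log2}{\log(d-k+1)}\ge\frac12 .\qquad∎$$

## G Proof of Theorem 3

The notation in this section is local. Rescale so that $\sigma=1$. Write $n=2m$ and $\nu=k-1$, and set
$$\alpha=\beta\Big(1+\frac{2(n-\nu)}m\Big)\in[\beta,5\beta],\qquad\rho=\alpha\sqrt{m/\nu}.$$
By hypothesis $\beta\sqrt{n/\nu}\le\sqrt{2c}$, so $\rho<1/2$ when $c$ is small.

**The two experiments.** Let $W\in\mathbb R^{n\times\nu}$, $W'\in\mathbb R^{n\times(d-k-1)}$, $g,g',\epsilon\in\mathbb R^n$ and $\xi\in\mathbb R^\nu$ have independent standard Gaussian entries. Let $W_1,W_2$ be the first and last $m$ rows of $W$. Put
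$$G_1=W_1^\top W_1,\qquad G_2=W_2^\top W_2,\qquad G=G_1+G_2,\qquad Q=W_1G_1^{-1/2}.$$
The matrix $Q$ has orthonormal columns. For a sign $o\in\{\pm1\}$, define
$$v=o\rho\,Q^\top\epsilon_{1:m}+\sqrt{1-\rho^2}\,\xi,\qquad\psi=\sqrt{m/\nu}\;G_1^{-1/2}v,\qquad\mu=\begin{pmatrix}0\\W_2\psi\end{pmatrix},\qquad\phi=g+\mu .$$
The design is
$$X=[\,g'+\phi,\ \ g'-\phi,\ \ W,\ \ W'\,].$$
This is a valid adaptive design, because $\psi$ is determined at time $m$ and affects only later rows.

The first two coordinates of $\theta^*$ are $(\beta,0)$ if $o=1$ and $(0,\beta)$ if $o=-1$. The next $\nu$ coordinates form a vector $\vartheta$, drawn uniformly from $[\beta,\beta+R]^\nu$. The rest are zero. The support therefore determines $o$, and
$$\tilde y:=y-\beta g'=o\beta\phi+W\vartheta+\epsilon .$$

**Checking the assumptions.** In the actual instances, we replace $\psi$ by zero if $\|\psi\|>3$. For $C$ large, standard Gaussian bounds give $\|v\|\le2\sqrt\nu$ and $\sigma_{\min}(W_1)\ge\frac23\sqrt m$ with probability at least $0.99$. On that event nothing is replaced.

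After the modification, each $x_t$ is conditionally a centered Gaussian with covariance between $I/16$ and $36I$. Assumption 2 thus holds with $\tau=1$ and a universal $p$. Lemma 1 with $H=6$ gives $\mathbb P(\mathcal E)\ge0.99$. We analyze the unmodified experiments and lose $0.01$ at the end.

**Reducing the Gram matrix.** The Gram matrix of $[X,y]$ is a fixed function of that of $[W,\phi,\tilde y,g',W']$. The columns of $[g',W']$ are standard Gaussian and independent of $(W,\phi,\tilde y)$. By rotation invariance, the full Gram matrix can be simulated from the Gram matrix of $[W,\phi,\tilde y]$ without knowing $o$.

Let $P$ project onto the orthogonal complement of the columns of $W$. Put $e=P\phi/\|P\phi\|$ and $P'=P-ee^\top$. The Gram matrix of $[W,\phi,\tilde y]$ is a function of
$$W,\qquad\phi,\qquad G^{-1}W^\top\tilde y,\qquad\langle e,\tilde y\rangle,\qquad\|P'\tilde y\| .$$
Only the third item involves $\vartheta$. It equals $\vartheta$ plus a vector that does not depend on $\vartheta$. As $R\to\infty$, it can be replaced by an independent uniform vector at a vanishing cost in total variation. We may therefore drop it.

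**Comparing the two signs.** Let $\Omega=(W,g,v)$. Under either sign, $v$ is standard Gaussian and independent of $(W,g)$. Given $\Omega$, the vector $o\epsilon$ is Gaussian with mean
$$\rho\begin{pmatrix}Qv\\0\end{pmatrix}=\alpha(W\psi-\mu)$$
and covariance $I-\rho^2\operatorname{diag}(QQ^\top,0)$.

Set $Y=oP\tilde y$. The law of $(\Omega,Y)$ does not depend on $o$. Given $\Omega$, the vector $Y$ is Gaussian with mean $\Delta=P(\beta\phi-\alpha\mu)$ and covariance between $(1-\rho^2)P$ and $P$. The remaining observations are functions of $(\Omega,\,P'Y,\,o\langle e,Y\rangle)$.

Given $(\Omega,P'Y)$, the scalar $\langle e,Y\rangle$ is Gaussian with some mean $\bar Y$ and with variance at least $1-\rho^2$. Its variance given $\Omega$ alone is at most one. Hence
$$\mathbb E[\bar Y\mid\Omega]=\langle e,\Delta\rangle,\qquad\operatorname{Var}(\bar Y\mid\Omega)\le\rho^2 .$$
The total variation distance between $N(a,\varsigma^2)$ and $N(-a,\varsigma^2)$ is at most $|a|/\varsigma$. So the distance between the two reduced experiments is at most
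$$\frac{\mathbb E|\langle e,\Delta\rangle|+\rho}{\sqrt{1-\rho^2}} .\tag{13}$$

**Bounding the mean.** Since $PW=0$,
$$\|P\mu\|^2=\psi^\top(G_1-G_1G^{-1}G_1)\psi=\frac m\nu\,v^\top Mv,\qquad M=I-G_1^{1/2}G^{-1}G_1^{1/2}.$$
Here $0\preceq M\preceq I$, and $\operatorname{tr}M=\operatorname{tr}(G^{-1}G_2)$ is the sum of the leverage scores of the last $m$ rows of $W$.

The $2m$ leverage scores are exchangeable, lie in $[0,1]$ and sum to $\nu$. Thus $\mathbb E\operatorname{tr}M=\nu/2$. Sampling without replacement has no larger variance than sampling with replacement, so $\operatorname{Var}(\operatorname{tr}M)\le\nu/2$. It follows that
$$\operatorname{Var}(v^\top Mv)=2\,\mathbb E\operatorname{tr}M^2+\operatorname{Var}(\operatorname{tr}M)\le2\nu .$$
Hence $\|P\mu\|^2$ has mean $m/2$ and standard deviation at most $m\sqrt{2/\nu}$.

Now expand
$$\langle P\phi,\Delta\rangle=\beta\|Pg\|^2+(2\beta-\alpha)\langle g,P\mu\rangle-(\alpha-\beta)\|P\mu\|^2 .$$
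Its mean is $\beta(n-\nu)-(\alpha-\beta)m/2$, which is zero by the choice of $\alpha$. Its standard deviation is at most
$$\beta\sqrt{2n}+3\beta\sqrt{m/2}+4\beta m\sqrt{2/\nu}=O(\beta n/\sqrt\nu).$$
Moreover, $\|P\phi\|^2$ stochastically dominates a $\chi^2_{n-\nu}$ variable, so $\mathbb E\|P\phi\|^{-2}\le1/(n-\nu-2)$. By Cauchy–Schwarz,
$$\mathbb E|\langle e,\Delta\rangle|=O\big(\beta\sqrt{n/\nu}\big)=O(\sqrt c).$$

For $c$ small, (13) is therefore at most $0.1$. With a uniformly random sign, any Gram selector has average error probability at least $0.45-0.01$, up to a term that vanishes as $R\to\infty$. For large $R$, some fixed pair $(o,\vartheta)$ has error probability at least $1/3$. ∎

## H Technical Lemmas

### H.1 Proof of Lemma 1

Fix an interval $I$ and a unit vector $a$. Integrating the hypothesis against $f\sim N(0,I_{|I|}/(2H^2))$, supported on $I$, gives
$$\mathbb E\exp\big(\|(Xa)_I\|^2/(4H^2)\big)\le2^{|I|/2}.$$
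Hence $\mathbb P(\|(Xa)_I\|^2>6H^2|I|)\le e^{-|I|}$.

Only intervals with $|I|\ge n/\bar k$ matter. For each of them, take a $1/2$-net of the unit sphere on every support of the largest permitted size. These nets contain at most $(5d)^{\bar k|I|/n}\le e^{|I|/2}$ points in total, and passing to the spheres costs a factor of $4$ in the squared norm. The failure probability is at most $n^2e^{-n/(2\bar k)}$, which is at most $\delta$ for $C$ large. ∎

### H.2 Proof of Corollary 1

For row $l$, put $y_t=(x_{t+1})_l$ and $\mathcal F_t=\sigma(x_1,\dots,x_{t+1})$. Assumption 1 holds. Given $\mathcal F_t$, the vector $x_{t+2}$ is Gaussian with covariance at least $I$. So Assumption 2 holds with $\tau=2$ and $p=1/8$.

For a unit vector $a$,
$$\langle f,Xa\rangle=\sum_{t'}\Big\langle\omega_{t'},\sum_{t>t'}f_t\,(A^{t-1-t'})^\top a\Big\rangle$$
is a centered Gaussian. By Young's convolution inequality, its variance is at most $\sigma^2H^2\|f\|^2$. Lemma 1 therefore applies with $\Lambda=O(\sigma^2H^2)$.

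Since $\|A\|\le H$, every row has at most $k=\min(d,\lfloor H^2/\beta^2\rfloor)$ nonzero entries. Apply Lemma 1 with confidence $\delta/2$, and Theorem 1 to each row with confidence $\delta/(2d)$. The $\ell_\infty$ bound gives the signs.

For the lower bound, take $\Sigma=I$ and let $A$ have the single nonzero entry $A_{1l}=\beta$, for $l=2,\dots,d$. Then $\sum_t\|A^t\|=1+\beta\le2$. Each law of $(x_1,\dots,x_{n+1})$ has KL divergence $n\beta^2/2$ from the law with $A=0$. By Fano's inequality, the error probability is at least $1/2$ whenever $n\le\log(d-1)/(2\beta^2)$. ∎
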